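\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\setz}{\mathbb{S}_Z(n)}
\newcommand{\feas}{\mathbb{C}(n)}
\newcommand{\muU}{\mu_{\mathcal U}}
\newcommand{\ymax}{y_{\max}}
\newcommand{\done}{\hfill$\square$}
\allowdisplaybreaks

\begin{document}

\title{Learning Exponential-Family Mixtures:\\ A Short Proof via Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sood and Shah recently proved a finite-sample guarantee for learning a mixture of two bounded pairwise exponential-family distributions that share an interaction matrix, when the hidden label sequence lies in a known class. Their proof bounds the mean and the variance of the excess loss and then applies Bernstein's inequality. We give a one-page proof that needs none of these three steps. It rests on the strong concavity of the scalar function $u\mapsto\exp(-\eta e^u)$ on a suitable interval, and its only tail bound is Markov's inequality. The theorem follows in full, with the factor $16M_\tau^3$ in the sample size reduced to $9M_\tau$, where $M_\tau\geq1$ is exponential in the parameter bounds. The same lemma gives population identification. In the change-point model with bounded parameters and curvature bounded below, it also lowers the dependence on dimension from cubic to quadratic, up to a logarithm.
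\end{abstract}

\section{Introduction}

\noindent Data collected from a heterogeneous population often carry a \emph{latent} type that shifts the bias of each variable and leaves the interactions between variables unchanged. An unobserved confounder can act in this way, as can a fluctuating local field in an annealing device. Sood and Shah \cite{sood2026} model such data by two pairwise exponential-family distributions with a common interaction matrix. They estimate the parameters by minimizing an interaction screening loss over all admissible label sequences. Their main result \cite[Theorem~2]{sood2026} gives a sufficient sample size in terms of the metric entropy of the parameter sets and the logarithm of the number of label sequences.

Most of their proof concerns a single candidate parameter. It first shows that the population loss gap dominates the squared parameter error. It then bounds the variance of the empirical gap by the population gap, applies Bernstein's inequality, and absorbs the resulting square root into the population gap. In short, the fluctuations of the loss have a second-order cost, which must be weighed against a separately established second-order gain.

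We observe that this comparison can be avoided. Each summand of the loss has the form $e^u$, where $u$ is linear in the parameters and $|u|\leq\log M_\tau$. We exponentiate the loss \emph{first} and only then expand in $u$. With $\eta=1/(3M_\tau)$, this gives
\begin{align}
 \exp\{-\eta(e^u-e^v)\}\leq 1-\eta e^v(u-v)-\eta^2(u-v)^2,
 \qquad |u|,|v|\leq\log M_\tau.
 \label{eq:scalar}
\end{align}
When $v$ is the true exponent, the linear term has mean zero. The quadratic term already has the favorable sign, and its mean controls the squared parameter error. Taking expectations in \eqref{eq:scalar} therefore yields curvature and concentration in one step.

\medskip
\noindent\textbf{Contributions.}
Theorem~\ref{thm:main} is the main theorem of \cite{sood2026}, with the same estimator, error measure and covering radius, and a smaller sample size. Its complete proof consists of Lemma~\ref{lem:key}, which is the expectation of \eqref{eq:scalar}, and Section~\ref{sec:proof-main}. The proof uses no population loss, no variance bound and no Bernstein inequality. We keep the cover used in \cite{sood2026}, whose size appears in the statement. We test each cell of that cover at its point farthest from the truth, so that only the empirical loss has to be approximated.

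Two further results come from the same lemma. Theorem~\ref{thm:ident} is the identification result \cite[Theorem~1]{sood2026}. Example~\ref{ex:change} saves a factor of the dimension in the change-point example of \cite{sood2026}. Neither is needed for Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Related Work.}
To our knowledge, the proof in \cite{sood2026} is the only earlier proof of the theorem. The loss goes back to Vuffray, Misra, Lokhov and Chertkov \cite{vuffray2016}. It was extended to continuous variables in \cite{shah2021} and to sample-specific linear parameters in \cite{shah2022}. The vanishing mean of the linear term in \eqref{eq:scalar} is the screening property on which these works rely. The eigenvalue $\lambda_*$, the cover and the Lipschitz estimate below are taken from \cite{sood2026}, and we reprove what we need about them.

Losses $\ell$ for which $e^{-\eta\ell}$ is concave are classical in sequential prediction \cite{kivinen1999}, and the exponential loss on a bounded interval is a known example in aggregation \cite{juditsky2008}. Van Erven et al.\ \cite{vanerven2015} relate this property to the \emph{central condition}, which says that an exponential moment of the negative excess loss is at most one. Mehta \cite{mehta2017} combines it with a net to bound the excess risk of empirical minimizers, for i.i.d.\ data and a convex class. Strengthened forms of the moment bound appear as the $(\eta,c)$-central condition of \cite{wu2023} and in the work of Golubev and Spokoiny \cite{golubev2009}, who measure the error of an M-estimator by this exponential moment itself. Our argument belongs to this line of work. What we add is the observation that, for the screening loss, \eqref{eq:scalar} bounds the exponential moment directly in terms of the parameter error. No result from these papers is assumed.

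\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:setup} recalls the setting of \cite{sood2026}. Section~\ref{sec:results} defines the estimator and states the results. The appendix contains the proofs.

\medskip
\noindent\textbf{Notation.}
We write $[n]=\{1,\ldots,n\}$. Samples are indexed by $k\in[n]$ and coordinates by $s\in[t]$, and $y_{-s}$ is $y$ without coordinate $s$. A matrix $A$ has rows $A_s$ and Frobenius norm $\|A\|_{\mathrm F}$. We set $\|A\|_{\max}=\max_{s,s'}|A_{ss'}|$, $\|A\|_{1,1}=\sum_{s,s'}|A_{ss'}|$ and $\|A\|_{2,\infty}=\max_s\|A_s\|_2$. A $\rho$-net of a set $\Lambda$ is a subset of $\Lambda$ that comes within distance $\rho$ of each of its points. The metric entropy $\mathcal M_\Lambda(\rho)$ is the logarithm of the least size of a $\rho$-net, in $\|\cdot\|_{1,1}$ for matrices and in $\|\cdot\|_1$ for vectors.

\section{Setup}\label{sec:setup}

\subsection{Model}

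The alphabet $\mathcal Y\subset\R$ is a finite set of size at least two, or a bounded set of positive Lebesgue measure. Its uniform distribution is $\mathcal U$, with mean $\muU$. Densities are taken with respect to products of $\mathcal U$.

\smallskip
\noindent\emph{Latent labels.}
An unknown sequence $z^\star=(z^{\star(k)})_{k\in[n]}$ lies in a known class $\setz\subseteq\{-1,+1\}^n$. We treat $z^\star$ as fixed. The probability bounds extend to random labels in $\setz$ by conditioning.

\smallskip
\noindent\emph{Observations.}
Component $j\in\{-1,+1\}$ has density
\begin{align}
 f_j(y)\propto\exp\{y^\top\gamma^\star_j+y^\top\Theta^\star y\},\qquad y\in\mathcal Y^t,
 \label{eq:model}
\end{align}
where $\Theta^\star$ is symmetric with zero diagonal. We observe independent vectors $Y^{(k)}\sim f_{z^{\star(k)}}$, $k\in[n]$, and write $\gamma^{\star(k)}=\gamma^\star_{z^{\star(k)}}$.

\subsection{Key Assumptions}

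\begin{assumption}\label{as:support}
$\mathcal Y\subseteq[-\ymax,\ymax]$ for some $\ymax>0$.
\end{assumption}

\begin{assumption}\label{as:nondeg}
Under each $f_j$, no nontrivial linear combination of $1$, $\{Y_s\}_{s\in[t]}$ and $\{Y_sY_{s'}\}_{s<s'}$ vanishes almost surely.
\end{assumption}

\begin{assumption}\label{as:bounds}
For given $\alpha>0$ and $\beta\geq0$, we have $\gamma^\star_{+1},\gamma^\star_{-1}\in\Lambda_\gamma$ and $\Theta^\star\in\Lambda_\Theta$, where
\begin{align*}
 \Lambda_\gamma&=\{\gamma\in\R^t:\|\gamma\|_\infty\leq\alpha\},\\
 \Lambda_\Theta&=\{\Theta\in\R^{t\times t}:\Theta=\Theta^\top,\ \|\Theta\|_{\max}\leq\alpha,\ \Theta_{ss}=0\text{ and }\|\Theta_s\|_1\leq\beta\text{ for all }s\}.
\end{align*}
\end{assumption}

\noindent Sood and Shah also assume that the two linear parameters are separated and that $\log|\setz|=O(n^\zeta)$ with $\zeta<1$. These conditions serve label recovery and consistency, and the theorems below hold without them.

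\subsection{Goal}

A candidate is a tuple $p=(\Theta,\{\gamma^{(k)}\}_{k\in[n]})$ in $\mathcal P:=\Lambda_\Theta\times\Lambda_\gamma^n$. The aim is to estimate $p^\star=(\Theta^\star,\{\gamma^{\star(k)}\}_{k\in[n]})$ in the distance given by
\begin{align}
 d_n(p,p^\star)^2:=4\|\Theta-\Theta^\star\|_{\mathrm F}^2+\frac1n\sum_{k\in[n]}\|\gamma^{(k)}-\gamma^{\star(k)}\|_2^2.
 \label{eq:distance}
\end{align}

\section{Main Results}\label{sec:results}

We first recall the estimator of \cite{sood2026} and then state its guarantees.

\subsection{Estimation Algorithm}

\noindent\emph{Convex Loss.} For $p\in\mathcal P$, let
\begin{align}
 \Loss(p):=\frac1n\sum_{k\in[n]}\sum_{s\in[t]}e^{u_{ks}(p)},\qquad
 u_{ks}(p):=-\Bigl(\gamma_s^{(k)}+2\sum_{s'\neq s}\Theta_{ss'}Y^{(k)}_{s'}\Bigr)\bigl(Y^{(k)}_s-\muU\bigr).
 \label{eq:loss}
\end{align}

\noindent\emph{Constraints.} A feasible candidate distributes two vectors among the samples according to an admissible label sequence:
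\[
 \feas:=\bigl\{(\Theta,\{\gamma_{z^{(k)}}\}_{k\in[n]}):\ z\in\setz,\ \Theta\in\Lambda_\Theta,\ \gamma_{+1},\gamma_{-1}\in\Lambda_\gamma\bigr\}.
\]

\noindent\emph{M-estimation.} The estimate $\widehat p=(\widehat\Theta,\{\widehat\gamma^{(k)}\}_{k\in[n]})$ is any global minimizer of $\Loss$ on the compact set $\feas$. Since $p^\star\in\feas$, it satisfies $\Loss(\widehat p)\leq\Loss(p^\star)$.

\subsection{Guarantees}

We use the constants of \cite{sood2026}. With $\widetilde Y_s:=(Y_s-\muU)(1,(Y_{s'})_{s'\neq s})^\top$, they are
\begin{align*}
 \lambda_*&:=\min_{j\in\{-1,+1\},\,s\in[t]}\lambda_{\min}\bigl(\E_{Y\sim f_j}[\widetilde Y_s\widetilde Y_s^\top]\bigr),
 &M_\tau&:=\exp\{2\ymax(\alpha+2\beta\ymax)\},\\
 a_*&:=\frac{\lambda_*}{2M_\tau},
 &b_*&:=M_\tau\max\{2\ymax,4\ymax^2\}.
\end{align*}
The entries of a vector $c$ are the coefficients of $Y_s$ and $Y_sY_{s'}$ in the polynomial $c^\top\widetilde Y_s$. Assumption~\ref{as:nondeg} thus gives $\E_{Y\sim f_j}[(c^\top\widetilde Y_s)^2]>0$ for $c\neq0$, and hence $\lambda_*>0$.

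\medskip
\noindent\textbf{Identification.} The expected loss singles out the truth even without the two-component constraint.

\begin{theorem}[Population identification]\label{thm:ident}
Under Assumptions~\ref{as:support}--\ref{as:bounds}, for any fixed $z^\star\in\{-1,+1\}^n$, the tuple $p^\star$ is the only minimizer of $p\mapsto\E[\Loss(p)]$ on $\mathcal P$.
\end{theorem}

\medskip
\noindent\textbf{Finite-Sample Guarantees.} For $\rho>0$ and $\delta\in(0,1)$, put
\[
 H_n(\rho,\delta):=\log\frac{|\setz|}{\delta}+\mathcal M_{\Lambda_\Theta}(\rho)+2\mathcal M_{\Lambda_\gamma}(\rho).
\]

\begin{theorem}[Joint recovery]\label{thm:main}
Suppose Assumptions~\ref{as:support}--\ref{as:bounds} hold and $z^\star\in\setz$. For each $\rho>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all global minimizers $\widehat p$ satisfy
\begin{align}
 d_n(\widehat p,p^\star)^2\leq\frac1{a_*}\left\{\frac{9tM_\tau}{2n}H_n(\rho,\delta)+6b_*\rho\right\}.
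 \label{eq:general}
\end{align}
Consequently, if $\varepsilon>0$, $\rho_\varepsilon=a_*\varepsilon^2/(12b_*)$ and
\begin{align}
 n\geq\frac{9tM_\tau}{a_*\varepsilon^2}H_n(\rho_\varepsilon,\delta),
 \label{eq:samples}
\end{align}
then with probability at least $1-\delta$ all global minimizers satisfy $d_n(\widehat p,p^\star)\leq\varepsilon$, and so
\[
 \|\widehat\Theta-\Theta^\star\|_{2,\infty}\leq\|\widehat\Theta-\Theta^\star\|_{\mathrm F}\leq\frac\varepsilon2,
 \qquad
 \frac1n\sum_{k\in[n]}\|\widehat\gamma^{(k)}-\gamma^{\star(k)}\|_2^2\leq\varepsilon^2.
\]
\end{theorem}

\smallskip
\noindent\emph{Implications of Theorem~\ref{thm:main}.}
Theorem~2 of \cite{sood2026} draws the same conclusion from \eqref{eq:samples} with $16M_\tau^3$ in place of $9M_\tau$. As $M_\tau\geq1$, it follows from Theorem~\ref{thm:main}. Likewise, the general error bound of \cite{sood2026} is \eqref{eq:general} with $8M_\tau^3$ in place of $9M_\tau/2$. Component and label recovery \cite[Corollary~1]{sood2026} are deterministic consequences of that bound, so they inherit the improvement.

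\begin{example}[A single change point]\label{ex:change}
Let $\setz$ consist of the $n+1$ sequences that equal $+1$ up to some index $r\in\{0,\ldots,n\}$ and $-1$ afterwards. Fix $\alpha,\beta,\ymax$ and a positive lower bound on $\lambda_*$, and let $0<\varepsilon\leq1$. Then $d_n(\widehat p,p^\star)\leq\varepsilon$ with probability at least $1-\delta$ once $n$ exceeds a constant multiple of
\begin{align}
 \frac{t^2}{\varepsilon^2}\log\Bigl(2+\frac t{\varepsilon^2}\Bigr)+\frac t{\varepsilon^2}\log\frac1\delta.
 \label{eq:change}
\end{align}
Under the same conditions, \cite[Example~1]{sood2026} has $t^3$ in place of $t^2$. The gain comes from running the proof of Theorem~\ref{thm:main} one coordinate at a time; see Section~\ref{sec:details}.
\end{example}

\section{Conclusions}

The guarantee of Sood and Shah follows from one scalar concavity inequality, Markov's inequality and a cover. Exponentiating the screening loss before expanding it removes the need to compare its variance with its mean, and gives a better dependence on the parameter bounds. The mixture structure enters only through the number of cells in the cover. As in \cite{sood2026}, the guarantee is statistical, and the cost of finding a global minimizer depends on the label class.

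\section*{Appendix}

\section{Proof of Theorem~\ref{thm:ident}}

Set $\eta:=1/(3M_\tau)$, so that $\eta\lambda_*=\frac23a_*$. For $p\in\mathcal P$, collect the parameter errors that affect the $(k,s)$ summand of the loss in the vector
\[
 \Delta_{ks}(p):=\bigl(\gamma_s^{(k)}-\gamma_s^{\star(k)},\ (2\Theta_{ss'}-2\Theta^\star_{ss'})_{s'\neq s}\bigr)^\top.
\]
By \eqref{eq:distance}, $\sum_{k,s}\|\Delta_{ks}(p)\|_2^2=n\,d_n(p,p^\star)^2$. Both theorems come from the following lemma.

\begin{lemma}\label{lem:key}
For every fixed $z^\star\in\{-1,+1\}^n$, $p\in\mathcal P$, $k\in[n]$ and $s\in[t]$, the random variable
\[
 W_{ks}(p):=\exp\Bigl\{\eta^2\lambda_*\|\Delta_{ks}(p)\|_2^2-\eta\bigl(e^{u_{ks}(p)}-e^{u_{ks}(p^\star)}\bigr)\Bigr\}
\]
has expectation at most $1$.
\end{lemma}

\smallskip
By the lemma and Jensen's inequality, $\E[\log W_{ks}(p)]\leq0$. Summing over $k$ and $s$ gives $\E[\Loss(p)]-\E[\Loss(p^\star)]\geq\frac23a_*d_n(p,p^\star)^2$, which is positive for $p\neq p^\star$. This proves Theorem~\ref{thm:ident}. \done

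\subsection{Proof of Lemma~\ref{lem:key}}

Let $I=[-\log M_\tau,\log M_\tau]$. Fix $v\in I$ and put $g(u)=\exp\{-\eta(e^u-e^v)\}$. For $u\in I$, both $x:=\eta e^u$ and $\eta e^v$ lie in $[\eta/M_\tau,\eta M_\tau]=[3\eta^2,\frac13]$. Since $xe^{-x}$ increases on $[0,1]$,
\[
 -g''(u)=(1-x)\cdot xe^{-x}\cdot\exp(\eta e^v)\geq\tfrac23\cdot3\eta^2e^{-3\eta^2}\cdot e^{3\eta^2}=2\eta^2.
\]
As $g(v)=1$ and $g'(v)=-\eta e^v$, Taylor's theorem gives \eqref{eq:scalar}:
\[
 g(u)\leq1-\eta e^v(u-v)-\eta^2(u-v)^2.
\]

Now take $u=u_{ks}(p)$ and $v=u_{ks}(p^\star)$, and write $Y=Y^{(k)}$ and $\Delta=\Delta_{ks}(p)$. The two factors of $u_{ks}$ in \eqref{eq:loss} are at most $\alpha+2\beta\ymax$ and $2\ymax$ in absolute value, so $u,v\in I$.

Condition on $Y_{-s}$. Then $v=-h(Y_s-\muU)$ and $u-v=c(Y_s-\muU)$ for constants $h$ and $c$. By \eqref{eq:model}, the conditional density of $Y_s$ is proportional to $e^{h(y-\muU)}$. The factor $e^v$ cancels this density, so $\E[e^v(u-v)\mid Y_{-s}]$ is a multiple of $\int(y-\muU)\,\mathcal U(dy)=0$.

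Finally, $u-v=-\Delta^\top\widetilde Y_s$, so $\E[(u-v)^2]\geq\lambda_*\|\Delta\|_2^2$. Taking expectations in \eqref{eq:scalar} yields
\[
 \E\bigl[\exp\{-\eta(e^u-e^v)\}\bigr]\leq1-\eta^2\lambda_*\|\Delta\|_2^2\leq\exp\{-\eta^2\lambda_*\|\Delta\|_2^2\},
\]
which is the claim. \done

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\noindent\emph{(a) One candidate.} For $p\in\mathcal P$, let
\[
 R(p):=\tfrac23a_*d_n(p,p^\star)^2-\bigl(\Loss(p)-\Loss(p^\star)\bigr),
\]
so that $\prod_{k,s}W_{ks}(p)=e^{\eta nR(p)}$. The arithmetic--geometric mean inequality over $s$, independence over $k$, and Lemma~\ref{lem:key} give
\begin{align}
 \E\bigl[e^{\eta nR(p)/t}\bigr]\leq\frac1t\sum_{s\in[t]}\prod_{k\in[n]}\E[W_{ks}(p)]\leq1.
 \label{eq:moment}
\end{align}

\smallskip
\noindent\emph{(b) All candidates.} Take $\rho$-nets of $\Lambda_\Theta$ and $\Lambda_\gamma$ of least size. Choose $z\in\setz$ and one net point for each of $\Theta,\gamma_{+1},\gamma_{-1}$. The associated \emph{cell} consists of the feasible tuples $(\Theta,\{\gamma_{z^{(k)}}\}_{k\in[n]})$ whose three parameters are within $\rho$ of the chosen points. The cells are nonempty and compact, they cover $\feas$, and there are at most $\delta e^{H}$ of them, where $H=H_n(\rho,\delta)$.

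If $p$ and $q$ share a cell, their matrices differ by at most $2\rho$ in $\|\cdot\|_{1,1}$, and their $k$th vectors by at most $2\rho$ in $\|\cdot\|_1$. Since $e^u$ is $M_\tau$-Lipschitz on $I$,
\begin{align}
 |\Loss(p)-\Loss(q)|\leq\frac{M_\tau}n\sum_{k,s}|u_{ks}(p)-u_{ks}(q)|
 \leq M_\tau(2\ymax+4\ymax^2)\,2\rho\leq4b_*\rho.
 \label{eq:lipschitz}
\end{align}

In each cell, select a point $q$ that maximizes $d_n(q,p^\star)$. This choice does not depend on the data. By maximality and \eqref{eq:lipschitz}, $R(p)\leq R(q)+4b_*\rho$ for every $p$ in the cell. By \eqref{eq:moment} and Markov's inequality, $R(q)>tH/(\eta n)$ has probability at most $e^{-H}$. A union bound over the cells shows that, with probability at least $1-\delta$,
\[
 R(p)\leq\frac{3tM_\tau}nH+4b_*\rho\qquad\text{for all }p\in\feas.
\]

Every global minimizer has $\Loss(\widehat p)\leq\Loss(p^\star)$, and hence $\frac23a_*d_n(\widehat p,p^\star)^2\leq R(\widehat p)$. This proves \eqref{eq:general}. With $\rho=\rho_\varepsilon$ and $n$ as in \eqref{eq:samples}, each of the two terms in \eqref{eq:general} contributes at most $\varepsilon^2/2$. The remaining claims are read off from \eqref{eq:distance}. \done

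\section{Example~\ref{ex:change}: Details}\label{sec:details}

\noindent\emph{One coordinate at a time.} As is customary for interaction screening \cite{vuffray2016}, we treat the coordinates separately. Write $R=\sum_sR_s$, where
\[
 R_s(p):=\tfrac23a_*D_s(p)-\frac1n\sum_{k}\bigl(e^{u_{ks}(p)}-e^{u_{ks}(p^\star)}\bigr),
 \qquad D_s(p):=\frac1n\sum_k\|\Delta_{ks}(p)\|_2^2.
\]
Lemma~\ref{lem:key} and independence give $\E[e^{\eta nR_s(p)}]\leq1$.

For fixed $s$ and $z\in\setz$, the functions $u_{ks}$ and $D_s$ depend on a feasible candidate only through $w=(\gamma_{+1,s},\gamma_{-1,s},(\Theta_{ss'})_{s'\neq s})\in\R^{t+1}$. Use the norm
\[
 \|w\|:=2\ymax\max\{|\gamma_{+1,s}|,|\gamma_{-1,s}|\}+4\ymax^2\sum_{s'\neq s}|\Theta_{ss'}|.
\]
Each $u_{ks}$ is $1$-Lipschitz in this norm, and the feasible $w$ form a compact subset of the ball of radius $\log M_\tau$. A maximal set of feasible points at mutual distances above $1/n$ is a $(1/n)$-net. The balls of radius $1/(2n)$ around these points are disjoint, so by comparing volumes there are at most $(1+2n\log M_\tau)^{t+1}$ of them.

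Let the cell of a net point be the set of feasible $w$ within $1/n$ of it, and select in each cell a point $q$ that maximizes $D_s$. Throughout the cell, $R_s\leq R_s(q)+2M_\tau/n$. Over all $s$ and $z$ there are at most $K:=t|\setz|(1+2n\log M_\tau)^{t+1}$ cells. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
 R_s(p)\leq\frac{3M_\tau}n\log\frac K\delta+\frac{2M_\tau}n\qquad\text{for all }s\in[t]\text{ and }p\in\feas.
\]
Summing over $s$ at $p=\widehat p$ gives, for any label class,
\begin{align}
 d_n(\widehat p,p^\star)^2\leq\frac{9tM_\tau}{2a_*n}\left\{1+\log\frac{t|\setz|}\delta+(t+1)\log(1+2n\log M_\tau)\right\}.
 \label{eq:rowwise}
\end{align}

\smallskip
\noindent\emph{Sample size.} In Example~\ref{ex:change}, $|\setz|=n+1$. The right side of \eqref{eq:rowwise} is therefore at most $(Ct/n)\{t\log(n+1)+\log(1/\delta)\}$, where $C\geq1$ depends only on the fixed constants. Put $A=Ct/\varepsilon^2\geq1$. From $\log x\leq x-1$ at $x=(n+1)/(2At)$ we get $\log(n+1)\leq n/(2At)+\log(2At)$. Hence the bound is at most $\varepsilon^2$ whenever
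\[
 n\geq2A\{t\log(2At)+\log(1/\delta)\},
\]
and this threshold has the order stated in \eqref{eq:change}. \done

\end{document}
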